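# A Local Ratio Algorithm for Finding Diverse Elements under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sum-min* diversity of a set of points in a metric space is the sum of the distances from each point to its nearest neighbor in the set. We study its maximization over the independent sets of an arbitrary matroid. The best known guarantee has been a factor $1/8$ in expectation, obtained by Bhaskara, Ghadiri, Mirrokni and Svensson (2016) by rounding a linear program (LP). We give a deterministic factor $1/4$ approximation. The algorithm makes two passes over a list of balls and solves no LP. Its guarantee still holds against the value of that LP, and a matching example shows that the integrality gap is exactly $4$. We also push the hardness of approximation past the known factor $1/2$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial time algorithm with an independence oracle achieves a constant factor above $17/36$. For partition matroids, some constant factor below $1/2$ is already NP-hard to achieve.

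## 1 Introduction

A short list of search results, products or features is most useful when its members differ from one another. Often the list must also respect side conditions, such as a limit on the number of entries from any one source. The usual model places the candidates in a metric space, expresses the side conditions as a matroid, and asks for an independent set that is as spread out as possible.

**Objective function.** This paper concerns the measure
$$\textsf{sum-min}(S)=\sum_{u\in S} d(u,S\setminus u),$$
also called *remote-pseudoforest* diversity. A single close pair does not ruin this measure, as it ruins the minimum pairwise distance. Nor can it be made large by crowding points into two distant clusters, as the sum of all pairwise distances can.

**Earlier work.** Chandra and Halldórsson [6] gave a logarithmic approximation under a cardinality constraint. The first constant factors are due to Bhaskara, Ghadiri, Mirrokni and Svensson [5], whose paper is our starting point. They obtain $1/8$ in expectation for every matroid, and roughly $1/(2e)$ for a large cardinality bound. They also show that beating $1/2$ is hard under the planted clique assumption.

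Mahabadi and Narayanan [12] later gave a deterministic constant factor algorithm for the cardinality case. For matroids, $1/8$ is still the bound quoted in 2026 by Mahabadi, Narayanan and Sivashankar [13]. Mestre, Trinh and Wirth [14] determine the gap of a related LP for a different objective, the minimum pairwise distance under exact quotas.

**Drawbacks of randomized rounding.** The matroid algorithm of [5] loses a factor $2$ three times. It halves all radii, it scales the fractional solution by $1/2$, and it discards sampled points that lie too close to others. We replace the last two losses by a single factor $2$.

**Our contributions.**

- Our main result is a deterministic factor $1/4$ approximation for every matroid (Theorem 2). It uses $O(n^3)$ independence queries on $n$ points.
- The LP of [5] has integrality gap exactly $4$, already for partition matroids (Theorems 1 and 2). So no rounding procedure can guarantee a larger fraction of its value.
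- The factor $1/4$ extends to objectives in which each point has its own concave utility, and hence to diversity plus relevance (Theorem 3).
- A factor $17/36+\epsilon$, where $17/36\approx0.472$, is impossible in the oracle model unless $\mathsf{NP}=\mathsf{RP}$. For partition matroids, a factor $1/2-\delta$ is NP-hard for some constant $\delta>0$ (Theorem 4).

**Sources of the techniques.** The relaxation and the use of balls of half the radius come from [5]. The two-pass scheme is the local ratio method, as developed for scheduling and conflict graphs by Bar-Noy et al. [4] and Akcoglu et al. [1]. The matroid thresholds in our first pass, and the rank integral that analyzes them, follow Garg, Jordan and Svensson [9]. Their second pass uses kernels of two matroids, and our separation constraint is not a matroid.

Our second pass instead recomputes each threshold after contracting the elements already chosen. Pricing an element by the loss that its contraction causes is akin to the thresholds of Kleinberg and Weinberg [11]. The oracle lower bound uses the hidden bisection technique of Feige, Mirrokni and Vondrák [8, 16].

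### 1.1 Notation and Preliminaries

Let $(V,d)$ be a metric space with $n\ge2$ points, and let $d(u,T)=\min_{v\in T}d(u,v)$. The matroid $\mathcal M=(V,\mathcal I)$ is given by an independence oracle, and $\textsf{opt}=\max_{S\in\mathcal I}\textsf{sum-min}(S)$. We write $z^+=\max(z,0)$ and $x(X)=\sum_{e\in X}x_e$.

**Approximation factor.** A factor $\alpha$ algorithm always returns an independent set, and the value of this set is at least $\alpha\cdot\textsf{opt}$. For a randomized algorithm, the bound refers to the expected value.

**Singletons.** Following [5], we put $d(u,\emptyset)=\max_{v\in V}d(u,v)$, which defines the value of a singleton. The end of Section 3 shows that the factor $1/4$ also holds if singletons have value $0$.

**Items.** An *item* is a pair $e=(u,r)$ with $\{u\}\in\mathcal I$ and $r\in\{d(u,v):v\ne u\}$. Its center, radius, weight and ball are
$$c(e)=u,\qquad r_e=r,\qquad w_e=r/2,\qquad B_e=\{v\in V: d(u,v)<r/2\}.$$
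We number the items $1,\dots,N$ in nondecreasing order of radius, where $N\le n^2$.

For a set $X$ of items, $\operatorname{rk}(X)$ is the rank in $\mathcal M$ of its set of centers $c(X)$. This is the rank function of a matroid on the items, in which items with the same center are parallel. We write $e\in\operatorname{span}(X)$ if $\operatorname{rk}(X+e)=\operatorname{rk}(X)$.

## 2 Basic Local Ratio Formulation

In our notation, the relaxation of [5] for matroid constraints is
$$
\begin{aligned}
\textsf{LP}=\max\ & \sum_e r_ex_e\quad\text{subject to } x\ge0,\\
& x(X)\le \operatorname{rk}(X) &&\text{for all sets $X$ of items}, &&(1)\\
& \sum_{e:\,u\in B_e}x_e\le1 &&\text{for all } u\in V. &&(2)
\end{aligned}
$$

For $S\in\mathcal I$, the indicator vector of the items $(u,d(u,S\setminus u))$, $u\in S$, is feasible. Constraint (1) holds by independence. If the balls of two such items $(u,r)$ and $(u',r')$ met, we would have $d(u,u')<(r+r')/2\le d(u,u')$, so (2) holds too. Hence $\textsf{LP}\ge\textsf{opt}$.

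We begin with the simplest matroids. There the classical local ratio argument suffices, and the LP already shows its worst behavior.

**Theorem 1.** *Suppose that $V$ is partitioned into classes, and that a set is independent when it has at most one point of each class. A deterministic polynomial time algorithm finds $S\in\mathcal I$ with $\textsf{sum-min}(S)\ge\textsf{LP}/4$. For every $\epsilon>0$, some instance of this kind has $\textsf{opt}\le(1/4+\epsilon)\textsf{LP}$.*

Say that item $e$ *covers* item $f$ if $f<e$ and $c(f)\in B_e$. Let $C(e)$ be the set of items covered by $e$. A set $T$ of items is *admissible* if no member covers another and $c(T)\in\mathcal I$.

**Lemma 1.** *Let $T$ be admissible and $S=c(T)$. The items of $T$ have distinct centers, and $d(c(e),S\setminus c(e))\ge r_e/2$ for each $e\in T$. In particular, $\textsf{sum-min}(S)\ge w(T)$.*

*Proof.* If $f<e$ both lie in $T$, then $d(c(e),c(f))\ge r_e/2\ge r_f/2>0$. This gives the claim when $|T|\ge2$. If $T=\{e\}$, then $d(c(e),\emptyset)\ge r_e$. $\square$

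*Proof of Theorem 1.* Say that two items *clash* if one covers the other or their centers are in the same class. For $e=1,\dots,N$, define the gain
$$g_e=\Big(w_e-\sum_{f<e,\ f\text{ clashes with }e}g_f\Big)^+,$$
and let $G=\sum_e g_e$. Then scan $e=N,\dots,1$, and keep $e$ if $g_e>0$ and $e$ clashes with no item kept so far. The kept set $T$ is admissible.

The weight of a kept item equals its gain plus the gains of the earlier items that clash with it. Every item of positive gain is kept or clashes with a later kept item. Thus $w(T)\ge G$.

Now let $x$ be feasible for the LP. Every weight $w_e$ is at most $g_e$ plus the gains of the earlier items that clash with $e$. Multiply this inequality by $x_e$ and sum over $e$. The coefficient of $g_f$ is at most $2$: the items in the class of $f$ contribute at most $1$ by (1), and the items covering $f$ contribute at most $1$ by (2). So $\sum_e w_ex_e\le2G$, which gives $\textsf{LP}\le4G$. Lemma 1 finishes the first part.

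The instances for the second part are in Section A of the supplement. $\square$

## 3 General Matroid Constraints

We now prove the main result.

**Theorem 2.** *For every metric space $(V,d)$ on $n$ points and every matroid $\mathcal M=(V,\mathcal I)$, a deterministic polynomial time algorithm finds $S\in\mathcal I$ with*
$$\textsf{sum-min}(S)\ \ge\ \textsf{LP}/4\ \ge\ \textsf{opt}/4 .$$
*It makes $O(n^3)$ independence queries.*

In a general matroid, dependence cannot be described by pairwise clashes. We therefore charge an item in two steps. It first pays for the gains of the items it covers, which leaves a *residual value* $v_e$. It then pays a threshold price for its place in the matroid.

Once $v_1,\dots,v_j$ are known, define for $\tau>0$ the level set
$$L_j(\tau)=\{f\le j: v_f\ge\tau\},\qquad L_0(\tau)=\emptyset .$$
For an item $e$ and a set $T$ of items, the *threshold* and the *gain* of $e$ relative to $T$ are
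$$
\begin{aligned}
\theta_e(T)&=\sup\Big(\{0\}\cup\{\tau>0: e\in\operatorname{span}(T\cup L_{e-1}(\tau))\}\Big),\\
g_e(T)&=\big(v_e-\theta_e(T)\big)^+ .
\end{aligned}
$$
The set $L_{e-1}(\tau)$ shrinks as $\tau$ grows. It changes only just after $\tau$ passes one of the finitely many values $v_f$, and it is eventually empty. Consequently, for $\tau>0$,
$$e\in\operatorname{span}(T\cup L_{e-1}(\tau))\iff \tau\le\theta_e(T).\tag{3}$$
Also, $\theta_e(T)=\infty$ exactly when $e\in\operatorname{span}(T)$, and then $g_e(T)=0$.

---

**procedure** two-pass$(V,d,\mathcal M)$

1. For $e=1,\dots,N$: set $v_e=w_e-\sum_{f\in C(e)}g_f(\emptyset)$, and compute $g_e(\emptyset)$.
2. Set $T=\emptyset$.
3. For $e=N,\dots,1$: if no item of $T$ covers $e$ and $g_e(T)>0$, add $e$ to $T$.
4. Return $S=c(T)$.

---

The residual values stay fixed after step 1. The test in step 3 uses the gain relative to the *current* set $T$. Its level sets range over all earlier items, including those that $T$ already covers.

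**Running time.** To evaluate $\theta_e(T)$, label each point with the largest residual value of an item $f<e$ centered there, if there is one. Starting from $c(T)$, greedily add the points with positive labels in decreasing order of label, keeping the set independent. The threshold is the label at which $c(e)$ first becomes spanned. It is $\infty$ if $c(e)$ is spanned at the start, and $0$ if it is never spanned.

This takes $O(n)$ queries, and there are at most $2N$ evaluations. Only additions, subtractions and comparisons of weights occur, and $0\le g_e(T)\le w_e$. So all numbers have polynomial size.

**Analysis.** Let $G=\sum_e g_e(\emptyset)$. We will show that $\textsf{LP}\le4G$, and that the final set $T$ has weight at least $G$. Both bounds rest on the following identity.

**Lemma 2.** *For every set $T$ of items and every $0\le j\le N$,*
$$\sum_{f\le j}g_f(T)=\int_0^\infty\big[\operatorname{rk}(T\cup L_j(\tau))-\operatorname{rk}(T)\big]\,d\tau .$$

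*Proof.* The difference $\operatorname{rk}(T\cup L_f(\tau))-\operatorname{rk}(T\cup L_{f-1}(\tau))$ is $0$ or $1$. It is $1$ exactly when $v_f\ge\tau$ and $f\notin\operatorname{span}(T\cup L_{f-1}(\tau))$. By (3), this means $\theta_f(T)<\tau\le v_f$. The difference therefore integrates to $g_f(T)$, and the sum over $f\le j$ telescopes. $\square$

**Lemma 3.** *Every feasible solution $x$ of the LP satisfies $\sum_e w_ex_e\le2G$.*

*Proof.* By (1), and by Lemma 2 with $T=\emptyset$,
$$\sum_e v_ex_e\le\sum_e v_e^+x_e=\int_0^\infty x(L_N(\tau))\,d\tau\le\int_0^\infty\operatorname{rk}(L_N(\tau))\,d\tau=G .$$
By step 1 and (2),
$$\sum_e(w_e-v_e)x_e=\sum_f g_f(\emptyset)\sum_{e:\,f\in C(e)}x_e\le\sum_f g_f(\emptyset)\sum_{e:\,c(f)\in B_e}x_e\le G .$$
Adding the two bounds proves the lemma. $\square$

The next lemma explains the test in step 3. Adding $e$ to $T$ lowers the gains of the earlier items, and the total decrease is exactly the current threshold of $e$.

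**Lemma 4.** *If $T\subseteq T'$, then $g_f(T')\le g_f(T)$ for every item $f$. Moreover, if $e\notin\operatorname{span}(T)$, then*
$$\sum_{f<e}\big[g_f(T)-g_f(T+e)\big]=\theta_e(T).$$

*Proof.* Spans grow with $T$, so thresholds cannot decrease. This gives the first claim.

For the second, apply Lemma 2 with $j=e-1$ to both $T$ and $T+e$. Since $\operatorname{rk}(T+e)=\operatorname{rk}(T)+1$, the sum equals
$$\int_0^\infty\Big[1+\operatorname{rk}\big(T\cup L_{e-1}(\tau)\big)-\operatorname{rk}\big((T+e)\cup L_{e-1}(\tau)\big)\Big]d\tau .$$
The integrand is the indicator of $e\in\operatorname{span}(T\cup L_{e-1}(\tau))$. By (3), its integral is $\theta_e(T)$. $\square$

**Lemma 5.** *The final set $T$ is admissible, and $w(T)\ge G$.*

*Proof.* Items are examined in decreasing order, and an item can be covered only by a later one. So no member of $T$ covers another. An item $e$ is added only if $g_e(T)>0$, which implies $e\notin\operatorname{span}(T)$. Hence the centers remain independent.

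For the weight, let $T_j$ be the current set after the items $N,\dots,j+1$ have been examined. Let $U_j$ be the set of items $f\le j$ that no member of $T_j$ covers. Define
$$\Psi_j=w(T_j)+\sum_{f\in U_j}g_f(T_j).$$
Then $\Psi_N=G$, and $\Psi_0$ is the final weight. It suffices to show that $\Psi_{e-1}\ge\Psi_e$ for every $e$. Write $T=T_e$.

If $e$ is rejected, then $e\notin U_e$ or $g_e(T)=0$. In both cases $\Psi_{e-1}=\Psi_e$.

If $e$ is added, the first term of $\Psi$ grows by $w_e$, and $U_{e-1}=U_e\setminus(\{e\}\cup C(e))$. The second term drops by
$$g_e(T)+\sum_{f\in U_e\cap C(e)}g_f(T)+\sum_{f\in U_{e-1}}\big[g_f(T)-g_f(T+e)\big].$$
We bound the three parts in turn.

- The first equals $v_e-\theta_e(T)$, because $g_e(T)>0$.
- The second is at most $\sum_{f\in C(e)}g_f(\emptyset)=w_e-v_e$, by the first claim of Lemma 4.
- The third is at most $\theta_e(T)$. Indeed, by Lemma 4 these differences are nonnegative, and their sum over all $f<e$ is $\theta_e(T)$.

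The total drop is at most $w_e$, so $\Psi_{e-1}\ge\Psi_e$. $\square$

*Proof of Theorem 2.* By Lemmas 1 and 5, the output $S$ is independent and $\textsf{sum-min}(S)\ge w(T)\ge G$. Since $r_e=2w_e$, Lemma 3 gives $\textsf{opt}\le\textsf{LP}\le4G$. $\square$

**Direct extension.** Suppose singletons are given value $0$. Delete all loops of $\mathcal M$ first, and assume that the rank is at least $2$, since otherwise $\textsf{opt}=0$. Only an output $T=\{(u,r)\}$ needs attention. Write $r=d(u,v)$.

If $\{u,v\}$ is independent, return it. Otherwise $u$ and $v$ are parallel, and some point $z$ forms an independent pair with each of them. One of these two pairs has distance at least $r/2$, and we return that pair. In both cases the value is at least $r\ge w(T)$, so the factor $1/4$ is preserved.

## 4 Additional Objectives and Hardness

Suppose each point $u$ has its own efficiently computable, nondecreasing utility $h_u:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Let $F(S)=\sum_{u\in S}h_u(d(u,S\setminus u))$.

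**Theorem 3.** *A deterministic polynomial time algorithm finds $S\in\mathcal I$ such that, for every $S^*\in\mathcal I$,*
$$F(S)\ge\frac12\sum_{u\in S^*}h_u\Big(\frac{d(u,S^*\setminus u)}2\Big).$$
*If all $h_u$ are concave, this is a factor $1/4$ approximation for $F$.*

*Proof.* Keep the order and the balls of the items, and run the procedure with $w_e=h_{c(e)}(r_e/2)$. Lemmas 2–5 use no relation between weights and radii, so they still hold. The distance bound of Lemma 1 and monotonicity give $F(S)\ge w(T)\ge G$. Now apply Lemma 3 to the LP solution associated with $S^*$. Finally, a nonnegative concave function satisfies $h(r/2)\ge h(r)/2$. $\square$

For example, take $h_u(t)=a_u+t$, where $a_u\ge0$ is a relevance score. Then
$$a(S)+\textsf{sum-min}(S)\ge \tfrac12\,a(S^*)+\tfrac14\,\textsf{sum-min}(S^*).$$

### 4.1 Hardness Below Factor $1/2$

The hardness proof in [5] uses distances $1$ and $2$, which cannot give a bound below $1/2$. We add a second, much larger scale. The points form distant clusters, and a cluster can hold either one lone point of large value or many points of small value. At the small scale, the difficulty of finding stable sets in graphs costs a factor $2$. At the large scale, the matroid makes it hard to tell which clusters should hold lone points.

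**Theorem 4.**

*(a) Let $\epsilon>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial time algorithm with an independence oracle achieves factor $17/36+\epsilon$ for sum-min diversity on all matroids.*

*(b) There is a constant $\delta>0$ such that achieving factor $1/2-\delta$ is NP-hard for explicitly given partition matroids.*

The proof is in Section B of the supplement.

**Conclusions.** A combinatorial two-pass algorithm doubles the known guarantee for sum-min diversity under a matroid constraint, removes the randomness, and matches the integrality gap of the LP of [5]. We have not determined the best polynomial time factor. Assuming $\mathsf{NP}\ne\mathsf{RP}$, it lies between $1/4$ and $17/36$. By Theorem 1, any further improvement needs a stronger upper bound on the optimum than this LP.

# Supplementary Material

## A Bad Instances for the Linear Program

We prove the second part of Theorem 1. Let $m\ge4$ be even.

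**The instance.** There are $m$ clusters, arranged in pairs. Points in paired clusters are at distance $2m$. Points in any other two distinct clusters are at distance $m$.

Each cluster consists of one *hub* and $m^2$ *ordinary* points. The ordinary points of a cluster are arranged in pairs at distance $2$, and all other distances within the cluster are $1$.

This is a metric. Every triangle has all sides in $\{1,2\}$, or all sides in $\{m,2m\}$, or two equal sides of length at least $m$ and a third of length at most $2$.

The ordinary points of each cluster are split into $m$ classes of size $m$. Each hub is a class by itself.

**Fractional solution.** Give the item $(b,2m)$ value $1-1/m$ for every hub $b$. Give the item $(u,2)$ value $1/m$ for every ordinary point $u$. Every class has total value at most $1$, so (1) holds. The ball of $(b,2m)$ is the cluster of $b$, and the ball of $(u,2)$ is $\{u\}$, so (2) holds. Each cluster contributes $(2m-2)+2m$. Hence $\textsf{LP}\ge m(4m-2)$.

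**Integral solutions.** An independent set has at most $m+1$ points in a cluster. If it has at least three there, each of them has a neighbor at distance $1$, and the cluster contributes at most $m+1$. If it has exactly two, the cluster contributes at most $4\le m+1$.

A point that is alone in its cluster contributes at most $2m$. It contributes at most $m$ if three or more clusters are occupied, and in that case the total is at most $m(m+1)$. With at most two occupied clusters, the total is at most $4m\le m(m+1)$.

Thus $\textsf{opt}/\textsf{LP}\le(m+1)/(4m-2)$, which tends to $1/4$. $\square$

## B Hardness Below Factor $1/2$

A set of pairwise nonadjacent vertices of a graph $H$ is called *stable*, and $\alpha(H)$ is the largest size of a stable set. We use three known results.

**Fact 1** ([7, 3]; degree bound from [2]). For every constant $\eta>0$, there is a polynomial time map from 3-CNF formulas to pairs $(H,\kappa)$, with $H$ a nonempty graph and $\kappa$ a positive integer, such that $\alpha(H)\ge\kappa$ for satisfiable formulas and $\alpha(H)\le\eta\kappa$ for unsatisfiable ones. For $\eta=1/8$, the maximum degree of $H$ can be bounded by an absolute constant $\Delta$.

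**Fact 2** (Edmonds and Rota; see [15, Chapter 11]). Let $\rho$ be an integer-valued, nondecreasing, submodular set function with $\rho(\emptyset)=0$. The sets $S$ with $|S'|\le\rho(S')$ for all $S'\subseteq S$ are the independent sets of a matroid.

**Fact 3** ([10]). Let $X\subseteq[2m]$ be fixed, and let $A$ be a uniformly random $m$-element subset of $[2m]$. Then for $t>0$,
$$\Pr\big[\,\big||X\cap A|-|X\setminus A|\big|>t\,\big]\le2e^{-t^2/(2m)}.$$

**Clustered metrics.** Both reductions use metrics of the following form, given a graph $H$ and a number $R\ge2$. There are $p$ clusters. Each consists of a *hub* and some disjoint copies of $H$, whose vertices we call *ordinary* points. Let $q$ be the total number of copies.

Adjacent vertices of the same copy are at distance $1$. All other pairs within a cluster are at distance $2$. Points in different clusters are at distance $R$. The triangle inequality holds as in Section A.

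For a set $S$ of points and a set $X$ of clusters, let $o(S,X)$ be the number of ordinary points of $S$ in the clusters of $X$.

**Lemma 6.** *Let $X$ be the set of clusters that contain at least two points of $S$. Then*
$$\textsf{sum-min}(S)\le R\,(p-|X|)+o(S,X)+q\,\alpha(H)+2p .$$

*Proof.* Each cluster outside $X$ contributes at most $R$. Each hub in a cluster of $X$ contributes at most $2$. An ordinary point in a cluster of $X$ contributes $1$ if $S$ contains one of its neighbors in the same copy, and $2$ otherwise. The points of the second kind form a stable set in each copy, so there are at most $q\,\alpha(H)$ of them. $\square$

### B.1 Proof of Theorem 4(a)

Suppose an algorithm $\mathcal A$ achieves factor $17/36+\epsilon\le1$, where we may take $\epsilon$ rational. Set $\eta=\epsilon/4$, and map a given formula to $(H,\kappa)$ by Fact 1. We may assume $\kappa\le|V(H)|$, as the formula is otherwise unsatisfiable.

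Let $m=\max(|V(H)|,m_0)$, where $m_0\ge4/\eta$ is a large integer constant depending on $\mathcal A$ and $\eta$. Put
$$t=\lceil\eta m\rceil\le2\eta m,\qquad R=m\kappa,\qquad Q=m^2\kappa .$$
We use the clustered metric with cluster set $[2m]$ and $4m$ copies of $H$ in each cluster. Thus $p=2m$ and $q=8m^2$.

**The matroids.** For $X\subseteq[2m]$ and an $m$-element set $A\subseteq[2m]$, define
$$
f_0(X)=4m|X|-|X|^2,\qquad
f_A(X)=f_0(X)+\psi\big(|X\cap A|-|X\setminus A|\big),
$$
where $\psi(z)=\big((|z|-t)^+\big)^2$. Both functions are integer-valued and vanish on $\emptyset$.

They are also submodular. For distinct $i,j\notin X$, consider
$$f(X+i+j)-f(X+i)-f(X+j)+f(X).$$
For $f=f_0$ this equals $-2$. The function $\psi$ is convex and has a $2$-Lipschitz derivative, so its second differences lie in $[0,2]$. The $\psi$ term of $f_A$ adds such a second difference if $i$ and $j$ are on the same side of $A$, and subtracts one otherwise. The total is never positive.

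For both functions, removing one element from $[2m]$ lowers the value by exactly $1$, because $\psi(0)=\psi(\pm1)=0$. By submodularity, both are nondecreasing.

For $*\in\{0,A\}$, declare $S$ independent in $\mathcal M_*$ if
$$o(S,X)\le\kappa f_*(X)\qquad\text{for all }X\subseteq[2m].\tag{4}$$
This is the matroid of Fact 2 in which $\rho(S')$ is the number of hubs in $S'$ plus $\kappa f_*(X')$, where $X'$ is the set of clusters containing an ordinary point of $S'$.

Independence in $\mathcal M_0$ can be tested in polynomial time. Since $f_0(X)$ depends only on $|X|$, it suffices to check, for each $j$, the $j$ clusters with the most ordinary points of $S$.

In any of these matroids, an independent set has at most $4Q$ ordinary points. Its value is therefore at most $2mR+2(4Q+2m)\le11Q$.

**Lemma 7.** *If $\alpha(H)\ge\kappa$, then for every $A$ the optimum under $\mathcal M_A$ is at least $(9-8\eta)Q$.*

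*Proof.* In each cluster of $A$, take a stable set of size $\kappa$ from each of $4m-2t$ copies. In each cluster outside $A$, take only the hub. Call this set $S$.

Let $X\subseteq[2m]$ and $a=|X\cap A|$. Then
$$f_A(X)\ge f_A(X\cap A)=4ma-a^2+\big((a-t)^+\big)^2\ge(4m-2t)a=o(S,X)/\kappa .$$
So $S$ is independent. Each of its hubs contributes $R$, and each of its ordinary points contributes at least $2$. The total is at least
$$mR+2m(4m-2t)\kappa=(9-4t/m)Q\ge(9-8\eta)Q.\qquad\square$$

**Lemma 8.** *If $\alpha(H)\le\eta\kappa$, then every independent set of $\mathcal M_0$ has value at most $(17/4+9\eta)Q$.*

*Proof.* Take $X$ as in Lemma 6, and let $z=2m-|X|$. Then $f_0(X)=4m^2-z^2$. By Lemma 6 and (4), the value is at most
$$\kappa\,(mz+4m^2-z^2)+8\eta Q+4m .$$
Now use $mz-z^2\le m^2/4$ and $4m\le\eta Q$. $\square$

**Lemma 9.** *Let $A$ be uniformly random, and run $\mathcal A$ on $\mathcal M_0$ and on $\mathcal M_A$ with the same random bits. The two outputs differ with probability at most $\eta$.*

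*Proof.* Fix the random bits and consider the run on $\mathcal M_0$. It does not depend on $A$, and it makes $m^{O(1)}$ queries.

Since $f_A\ge f_0$, every set reported independent is also independent in $\mathcal M_A$. For each set reported dependent, fix a set $X$ that violates (4). By Fact 3, $f_A(X)=f_0(X)$ except with probability $2e^{-\eta^2m/2}$. When equality holds, the queried set is dependent in $\mathcal M_A$ too.

By a union bound, all answers are valid for $\mathcal M_A$ except with probability $m^{O(1)}e^{-\eta^2m/2}$. This is at most $\eta$ if $m_0$ is large enough. When all answers are valid, the two runs coincide. $\square$

To decide satisfiability, run $\mathcal A$ on $\mathcal M_0$, and accept if the value $Z$ of its output exceeds $(17/4+9\eta)Q$. This takes polynomial time. By Lemma 8, an unsatisfiable formula is never accepted.

For a satisfiable formula, Lemmas 7 and 9 and the bound $11Q$ give
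$$\frac{\mathbb E[Z]}{Q}\ge\Big(\frac{17}{36}+4\eta\Big)(9-8\eta)-11\eta\ge\frac{17}4+36\eta-8\eta-11\eta=\frac{17}4+17\eta .$$
Since $Z\le11Q$, the formula is accepted with probability at least $8\eta/11$, a positive constant. Hence $\mathsf{NP}=\mathsf{RP}$. $\square$

### B.2 Proof of Theorem 4(b)

Apply Fact 1 twice to the same formula. The first application gives $(H_1,\kappa_1)$, with gap $1/8$ and maximum degree at most $\Delta$. The second gives $(H,\kappa)$, with gap $\eta=1/(16(\Delta+1)^2)$. Let $H_1$ have $p$ vertices and $\ell\le\Delta p/2$ edges.

We always have $\alpha(H_1)\ge p/(\Delta+1)$ and $\alpha(H)\ge1$. So we may assume $\kappa_1\ge p/(\Delta+1)$ and $\kappa\ge1/\eta$, since otherwise the formula must be satisfiable. It follows that
$$\ell+p\le(\Delta+1)^2\kappa_1\qquad\text{and}\qquad 2\ell+\kappa_1\le(\Delta+1)^2\kappa_1.\tag{5}$$

**The instance.** Build a clustered metric with $R=\kappa$ and one cluster for each vertex of $H_1$. Each edge of $H_1$ places one copy of $H$ in the cluster of each of its endpoints, so $q=2\ell$. These two copies together form one class of the partition matroid, with capacity $\kappa$. Each hub is a class of capacity $1$.

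**Satisfiable formulas.** Let $J$ be a stable set of $H_1$ of size $\kappa_1$, and take the hubs of the clusters in $J$. Every edge of $H_1$ has an endpoint outside $J$. In its copy of $H$ at one such endpoint, take a stable set of size $\kappa$. The resulting set is independent and has value at least $\kappa(2\ell+\kappa_1)$.

**Unsatisfiable formulas.** Let $S$ be independent, let $X$ be as in Lemma 6, and let $Y$ be the complement of $X$. Let $\ell_Y$ be the number of edges of $H_1$ inside $Y$.

The classes of these edges do not meet the clusters of $X$, so $o(S,X)\le\kappa(\ell-\ell_Y)$. Deleting from $Y$ one endpoint of each such edge leaves a stable set, so $|Y|-\ell_Y\le\alpha(H_1)\le\kappa_1/8$. Lemma 6, the bound $\eta\kappa\ge1$ and (5) now give
$$\textsf{sum-min}(S)\le\kappa\big(\ell+\kappa_1/8+2\eta(\ell+p)\big)\le\kappa\,(\ell+\kappa_1/4).$$

By (5), the ratio between the two cases is at most
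$$\frac{\ell+\kappa_1/4}{2\ell+\kappa_1}=\frac12-\frac{\kappa_1}{4(2\ell+\kappa_1)}\le\frac12-\frac1{4(\Delta+1)^2}.$$
A factor $1/2-\delta$ algorithm with $\delta=1/(8(\Delta+1)^2)$ would therefore decide satisfiability. $\square$
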